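# Understanding When Global Modulation Fails in Two-Layer Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In two-layer contrastive learning (CL), the top layer pushes each filter toward local patterns that predict a global latent variable. Tian (2023) identified this *global modulation* in the training dynamics. We determine when it prevails from random initialization, in the same training setting, for a binary signal observed in $K$ noisy receptive fields of dimension $d$. For identical fields with symmetric noise of bounded covariance, order $\sqrt{d\log d}$ fields suffice. This is optimal: for anisotropic Gaussian noise we compute the asymptotic success probability for every $K$, and it has a sharp threshold at that order. Below the threshold, one filter learns noise and all others freeze near their initial values, although a constant number of fields already makes every global optimum recover the signal. For non-identical fields the worst-case requirement is $\Theta(d)$, and adding the second layer can lower the probability of learning a pattern from $1$ to $o(1)$. With BatchNorm, two fields suffice in both Gaussian examples.

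## 1 Introduction

A local patch of an input contains many patterns, and those with the largest variance are often irrelevant. A self-supervised network must select the useful ones without labels. Depth offers a way to do so, since an upper layer sees which patterns occur together across patches.

Tian (2023) made this precise for a two-layer network whose receptive fields (RFs) are independent given a binary latent variable $z$. Theorem 5 of that paper shows that each filter receives an extra, nonnegative push toward the pattern that discriminates $z$. Theorem 6 shows, under a structural assumption, that a push of fixed strength enlarges the attractive basin of this pattern. During training, however, both the push and the speed of each filter depend on all the other filters. Can these results be improved to a guarantee that the pattern is learned, and how many RFs would that take?

We answer both questions with matching bounds. The obstruction is a race between RFs. The top layer favors RFs with larger output variance. A favored filter moves faster, and so gains variance faster. Unless the combined signal of the other RFs grows quickly enough, one RF captures the top layer and stops learning everywhere else. We solve this race, including its critical window. The table summarizes the results.

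| Goal | Number of RFs |
|---|---|
| All global optima recover the pattern (Gaussian noise) | $O(1)$, Corollary 1 |
| Training recovers it, identical RFs | $\Theta(\sqrt{d\log d})$ in the worst case, Theorems 1 and 2 |
| Training recovers it, non-identical RFs | $\Theta(d)$ in the worst case, Theorems 1 and 3 |
| Training with BatchNorm recovers it (Gaussian noise) | $2$, Theorem 4 |

**Related works.** Our training setting and the diagonal-plus-rank-one description of the top layer come from Tian (2023), which builds on $\alpha$-CL (Tian, 2022) and on Bunch et al. (1978). We know of no earlier estimate of the success probability of this coupled flow. Wen & Li (2021), Meng & Wang (2024) and Liao et al. (2026) analyze feature learning in other CL models. Xue et al. (2023) attribute feature suppression to limited embedding size or imperfect augmentation.

The closest phenomenon is modality competition (Huang et al., 2022), which builds on the multi-view analysis of Allen-Zhu & Li (2020). There, initialization selects a winner among two modalities in supervised training with a fixed head. Here the competition is created by the trained head, and its outcome has a phase transition in the number of competitors. Eigenvector transitions of a fixed matrix under rank-one perturbation are classical (Benaych-Georges & Nadakuditi, 2011). Our threshold cannot be read from the initial eigenvector (Corollary 1). The BatchNorm objective in Sec. 4 is the MAXVAR criterion of Kettenring (1971).

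## 2 Problem Setup

**Notation.** RF $k\in\{1,\dots,K\}$ has input $x_k\in\mathbb R^d$, one unit-norm filter $w_k$, and output $f_k=h(w_k^\top x_k)$. The activation is $h(t)=t+\gamma|t|$ with $0\le\gamma\le1$. Up to scale, this covers linear, LeakyReLU and ReLU activations. We write $\mathbb V$ for covariance, $\nabla$ for the gradient on the sphere, and $L=\log d$. The symbol $\tilde O$ hides a fixed power of $L$, and "w.h.p." means with probability $1-o(1)$ as $d\to\infty$.

We adopt the setting of Tian (2023, Assumption 2 and Sec. 4.2): quadratic contrastive loss, infinite batches, no augmentation, and a normalized linear top layer (the *head*) that is always at its optimum. The head is then the top unit eigenvector $s$ of $\mathbb V[f]$, and the filters follow
$$\dot w_k=\tfrac12\nabla_{w_k}\lambda,\qquad \lambda:=\lambda_{\max}(\mathbb V[f]).\tag{1}$$
The initial filters are independent and uniform on the sphere.

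**Assumption 1 (Binary global pattern).** $x_k=z\,a\,u+\eta_k$, where $z$ is uniform on $\{\pm1\}$, $a>0$ and $\|u\|=1$. The $\eta_k$ are independent of each other and of $z$. Each has a density, has the same law as its negative, and has covariance at most $\sigma_+I$.

The lower bounds use RFs in which some noise directions have more variance than the signal direction.

**Definition 1 (Loud Gaussian RF).** An RF is *Gaussian* if $\eta_k\sim N(0,\Sigma)$ with $\Sigma\succeq c_0I$ and $\Sigma u=\sigma_0u$. Let $\bar\sigma$ and $\nu$ be the mean and standard deviation of the other $d-1$ eigenvalues. The RF is *loud* if $\nu\ge c_0$ and at least a fraction $c_0$ of those eigenvalues exceed $\sigma_0+a^2+c_0$.

The parameters $a,\sigma_+,c_0>0$ are fixed. Constants $c,C>0$ depend only on upper and lower bounds for them, unless stated otherwise.

Put $m_k=u^\top w_k$, $b_k=am_k$ and $D_k=\mathbb E_z\mathbb V[f_k\mid z]$. The flow is symmetric under $w_k\mapsto-w_k$, so we take $m_k(0)>0$.

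**Lemma 1 (Dynamics after a time change).** *Under Assumption 1, $\mathbb V[f]=\mathrm{diag}(D_k)+bb^\top$. Suppose all $b_k>0$, and define*
$$g_k=\lambda-D_k,\qquad r_k=b_k/g_k,\qquad p_k=b_kr_k,\qquad e_k=\nabla b_k+\tfrac12r_k\nabla D_k .$$
*Then $g_k>0$, $\sum_kp_k=1$ and $s=r/\|r\|$. In the time $\tau$ given by $d\tau=dt/\|r\|^2$,*
$$w_k'=r_ke_k,\qquad \lambda'=2\sum_ks_k^2\|e_k\|^2,\tag{2}$$
$$p_k'=r_k^2\big(2\|e_k\|^2-\lambda'\big),\qquad r_k'=\frac{r_k}{g_k}\big(\langle\nabla b_k+r_k\nabla D_k,e_k\rangle-\lambda'\big).\tag{3}$$

Thus a filter with small $r_k$ follows the signal, and a filter with large $r_k$ follows the noise variance. See Appendix A for the proof.

## 3 The Attractive Basin of the Global Pattern

### 3.1 When modulation is guaranteed

**Theorem 1 (Sufficient number of RFs).** *Under Assumption 1, suppose that either*

- *all $\eta_k$ have the same law and $K\ge C\sqrt{d\log d}$, or*
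- *$K\ge Cd$.*

*Then w.h.p. $\limsup_{t\to\infty}(1-m_k^2)\le C/K^2$ for every $k$. In every Gaussian RF, $w_k\to\pm u$.*

The proof is in Appendix B. It shows that if all $r_k$ start small, they stay small.

### 3.2 The exact size of the basin

**Definition 2 (Two outcomes).** A run is *modulated* if $w_k\to\pm u$ for all $k$. It is *frozen* if all of the following hold:

- One filter converges to a top eigenvector of its noise covariance, orthogonal to $u$.
- Every other filter travels a total distance $\tilde O(d^{-1/2})$.
- $\sup_{t,k}|m_k(t)|=\tilde O(d^{-1/2})$.
- The limit is a (non-strict) local maximum of $\lambda$.

**Theorem 2 (Probability of global modulation).** *Let all RFs be loud Gaussian with the same $\Sigma$, and put*
$$c_h=1+\gamma^2\Big(1-\frac2\pi\Big),\qquad K_0=\frac{c_h\nu\sqrt{2d}}{a^2}.$$
*For every sequence $K=K(d)\ge1$, the run is w.h.p. either modulated or frozen, and*
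$$\mathbb P[\text{modulated}]=\exp\left(-\frac{2K_0}{\sqrt\pi}\exp\Big(-\frac{K^2}{4K_0^2}-\frac34\Big)\right)+o(1).\tag{4}$$

The probability rises from $0$ to $1$ in a window of width $\Theta(\sqrt{d/\log d})$, located at $(1+o(1))K_c$, where
$$K_c=\frac{2c_h\nu}{a^2}\sqrt{d\log d}.$$
For example, take ReLU with $a=\sigma_0=1$, and let the other eigenvalues be half $1$ and half $3$. Then $K_c=(4-4/\pi)\sqrt{d\log d}$.

**Corollary 1 (The failure is caused by training).** *In the setting of Theorem 2, fix $\epsilon>0$.*

1. *If $K\ge C$, the global maxima of $\lambda$ are exactly the points with all $w_k=\pm u$.*
2. *If $K\le(1-\epsilon)K_c$, then w.h.p., at all times, no classifier predicts $z$ from $f$ with accuracy above $\frac12+\tilde O(d^{-1/4})$.*
3. *If in addition $K\ge(1+\epsilon)K_c/\sqrt2$, the initial head is nevertheless aligned with the signal: $s^\top b/\|b\|=1-o(1)$ w.h.p.*

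**Intuition.** After rescaling, RF $k$ starts with signal $\beta=\omega|\xi_k|$ and excess noise variance $y=\omega\zeta_k$. Here $\omega=K_0/K$, and $\xi_k,\zeta_k$ are standard normal. The rescaled top eigenvalue $\ell$ starts near $1$ and grows at rate about $2$. To leading order,
$$r=\frac{\beta}{\ell-y},\qquad \beta'=r,\qquad y'=r^2,\qquad r'=\frac{r^2}{\beta}(r^2-1).$$
So $r$ blows up exactly when it starts above $1$, that is, when $\omega(|\xi_k|+\zeta_k)>1$. The outcome is decided by the most extreme of the $K$ RFs.

Appendices C and D make this rigorous. The correction to $\ell$ produces the constant $3/4$. We must also show that exactly one RF wins, because several tied winners could still amplify the signal together.

## 4 Non-identical Receptive Fields and BatchNorm

### 4.1 The second layer can shrink the basin

If one RF is noisier than the rest, it leads the race from the start.

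**Theorem 3 (One loud RF stops all the others).** *Let RF 1 be loud Gaussian. Let the other RFs have noise $N(0,\sigma I)$ with $c_0\le\sigma\le\bar\sigma-c_0$, and let $2\le K\le cd$.*

1. *In the one-layer network, where $\dot w_k=\frac12\nabla\mathbb V[f_k]$, almost surely $w_k\to\pm u$ for all $k\ge2$.*
2. *In the two-layer network (1), the run is frozen w.h.p.*

Hence both bounds in Theorem 1 are optimal up to constants. Theorem 3 also shows that the basin enlargement in Tian (2023, Theorem 6) does not extend to the coupled flow in general. The modulation term keeps its sign, but the speed of the clean filters decays too quickly for it to matter.

### 4.2 BatchNorm removes the threshold

Suppose each $f_k$ is standardized, with gradients passing through both mean and variance. Then $\lambda$ in (1) becomes the top eigenvalue of the correlation matrix of $f$. Let $\rho_k=\mathrm{Corr}(f_k,z)^2$.

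**Theorem 4 (Two RFs suffice with BatchNorm).** *Under Assumption 1 with $K\ge2$, almost surely*
$$\dot w_k=\kappa_k(t)\nabla\rho_k\qquad\text{with}\qquad\inf_t\kappa_k(t)>0.$$
*Thus every filter traces a path of supervised gradient ascent on $\rho_k$. In every Gaussian RF, $w_k\to\pm u$.*

Both theorems are proved in Appendix E. Tian (2023, Appendix D) observed that RFs with smaller variance learn more slowly, and that a variant of BatchNorm reduces this effect. Theorems 2 and 4 show that the slowdown can be permanent, that it arises even among identical RFs, and that standard BatchNorm prevents it.

**Scope.** Like Theorem 5 of Tian (2023), our results assume one filter per RF, a binary latent variable and a fast head. Chaudhry (2026) reports fast heads in networks trained without BatchNorm. Our proof of permanent freezing also uses that the loud directions are orthogonal to $u$. We do not treat wider layers, slower heads or InfoNCE. Formula (4) is asymptotic, and we have not tested it numerically.

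## A Proofs for the Problem Setup (Sec. 2)

### A.1 Proof of Lemma 1

The variable $Y=w_k^\top x_k$ is symmetric, and the law of $|Y|$ given $z$ does not depend on $z$. Hence
$$\mathbb E[f_k\mid z]=zb_k+\gamma\,\mathbb E|Y|,\qquad D_k=\mathbb V[w_k^\top\eta_k]+\gamma^2\,\mathbb V|Y|.$$
Conditional independence gives the formula for $\mathbb V[f]$. For $x>\max_kD_k$, a Schur complement shows that
$$\lambda<x\iff\sum_k\frac{b_k^2}{x-D_k}<1.\tag{5}$$
If all $b_k>0$, it follows that $g_k>0$ and $\sum_k p_k=1$. Then $\mathbb V[f]r=\lambda r$.

Differentiating this simple eigenvalue gives
$$\tfrac12\nabla_{w_k}\lambda=\tfrac12s_k^2\nabla D_k+s_k(s^\top b)\nabla b_k=r_ke_k/\|r\|^2,$$
which proves (2). Differentiating $b_k^2/g_k$ and $b_k/g_k$ gives (3). ∎

Since $|\cdot|$ is 1-Lipschitz, $\mathbb V|Y|\le\sigma_+$. The density assumption makes $D_k$ continuously differentiable, and the Euclidean gradient of $\mathbb V|Y|$ is $2\,\mathrm{Cov}(|Y|,\mathrm{sgn}(Y)x_k)$. Therefore
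$$0\le D_k\le2\sigma_+,\qquad\|\nabla D_k\|\le G:=4(\sigma_++a^2).$$

### A.2 Gaussian receptive fields

We drop the index $k$. Let $q=w^\top\Sigma w$. Let $Z$ be standard normal with density $\varphi$, and put $\psi(x)=\mathbb E|x+Z|$. Then $D=\Psi(q,b^2)$, where
$$\Psi(q,b^2)=q+\gamma^2\big(q+b^2-q\psi(x)^2\big),\qquad x=b/\sqrt q.$$
Since $\psi$ is even and analytic, $\Psi$ is smooth for $q>0$ and $b^2\ge0$. Its partial derivatives satisfy
$$\Psi_1=1+\gamma^2(1-2\varphi\psi)\in[1,2],\qquad\Psi_2=\gamma^2(1-\psi\psi'/x)\ge1-\sqrt2,$$
because $\psi\le\sqrt{1+x^2}$ and $\psi'\le\min(1,x)$. At $b=0$ we have $\Psi=c_hq$, $\Psi_1=c_h$ and $\Psi_2=c_h-1$.

Write $w=mu+\sqrt{1-m^2}\,v$ with $v\perp u$. Put $Q=v^\top\Sigma v$ and $S=\|(\Sigma-Q)v\|^2$. We have $\frac12\nabla D=\Psi_1(\Sigma-q)w+a^2\Psi_2m(u-mw)$, so
$$D=c_hQ+O(m^2),\qquad\nabla D=2c_h(\Sigma-Q)v+O(m),\qquad\nabla b=au+O(m).\tag{6}$$

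Define the *noise clock* $n$ by $n(0)=0$ and $n'=r^2\Psi_1$. By (2), $v$ is proportional to $e^{n\Sigma}v(0)$. Hence $dQ/dn=2S$ and $|dS/dn|\le CS$. Also,
$$m'=(1-m^2)\big[ar+r^2m\big(\Psi_1(\sigma_0-Q)+a^2\Psi_2\big)\big].\tag{7}$$
In particular $\dot m\ge-Cm$, so $m$ never vanishes and Lemma 1 applies at all times. Since $ar/m=a^2r^2/p$, Eqn. (7) gives
$$\frac{d\log b}{dn}=\sigma_0+a^2-Q+\frac{a^2}{c_h}\Big(\frac1p-1\Big)+O\Big(\frac{m^2}{p}\Big).\tag{8}$$

Consider up to $d$ loud RFs. By $\chi^2$ concentration, w.h.p. each has $S(0)=\nu^2+O(\sqrt{L/d})$, and its $v(0)$ has squared mass at least $c_0/2$ on the eigenvalues above $\sigma_0+a^2+c_0$. We work on this event in Appendices C and D.

The function $\log\|e^{n\Sigma}v(0)\|$ is convex, vanishes at $0$, has derivative $Q$, and is at least $n(\sigma_0+a^2+c_0)-C$. Thus
$$Q\ge\sigma_0+a^2+c_0-C/n.\tag{9}$$

## B When Modulation Is Guaranteed (Sec. 3.1)

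**Lemma 2 (Small ratios stay small).** *There is a constant $r_0>0$ such that, if $\max_kr_k\le r_0$ at some time, the conclusions of Theorem 1 hold.*

*Proof.* Take $r_0\le\min\{a/(10G),\,a/(8\sigma_+)\}$. While all $m_k\le\frac12$ and all $r_k\le r_0$, we have $\|\nabla b_k\|=a\sqrt{1-m_k^2}\ge\frac{\sqrt3}2a$. Hence
$$\lambda'\ge2\big(\tfrac{\sqrt3}2-\tfrac1{20}\big)^2a^2>1.3a^2,\qquad\langle\nabla b_k+r_k\nabla D_k,e_k\rangle<1.2a^2.$$
By (3), every $r_k$ decreases until some $m_j\ge\frac12$. At that time $\lambda\ge g_j\ge a/(2r_0)$. Since $\lambda$ never decreases, afterwards $g_k\ge a/(4r_0)$ for all $k$. So $r_k\le4r_0$ forever, and consequently $\tau\to\infty$.

By (2),
$$m_k'\ge r_k\sqrt{1-m_k^2}\Big(a\sqrt{1-m_k^2}-\tfrac12Gr_k\Big).$$
Here $\frac12Gr_k\le a/5$, $r_k\ge am_k/\lambda$, and $\lambda$ is bounded. So $m_k$ stays positive and $\limsup\sqrt{1-m_k^2}\le\frac15$.

Eventually $\lambda\ge\|b\|^2\ge0.9Ka^2$, and so $r_k\le C/K$. The same inequality now gives $\limsup\sqrt{1-m_k^2}\le C/K$. In a Gaussian RF, (7) reads $m'=(1-m^2)r(a+O(r))$, so $m\to1$ if $r_0$ is small enough. ∎

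*Proof of Theorem 1.* Using $b$ as a test vector gives
$$\lambda\ge\|b\|^2+\sum_kb_k^2D_k/\|b\|^2.\tag{10}$$
By Chebyshev's inequality, w.h.p. $\|b\|^2\ge a^2K/(2d)$. Thus
$$g_k\ge\frac{a^2K}{2d}-\max_{i,j}|D_i-D_j|.$$
If $K\ge Cd$, this exceeds $a/r_0$, and Lemma 2 applies.

Otherwise the laws are identical and $K=O(d)$. Concentration of Lipschitz functions on the sphere gives, w.h.p., $\max_k b_k=O(\sqrt{L/d})$ and $\max_{i,j}|D_i-D_j|=O(\sqrt{L/d})$. So $K\ge C\sqrt{dL}$ again implies $\max_k r_k\le r_0$. ∎

## C How One Filter Freezes the Others

Here all RFs are Gaussian, RF 1 is loud, and $d$ is large. We call RF 1 the *leader* and the others *followers*.

**Lemma 3 (Trap).** *For every constant $\Gamma>0$ there is $c_1>0$ with the following property. Let $K\le d$, and suppose that at time $\tau_0$,*
$$g_k\ge\Gamma\quad(k\ne1),\qquad\sum_{k\ne1}b_k^2\le c_1,\qquad b_*:=b_1\le d^{-1/3}.$$
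*Then $b_1\le Cb_*$ forever, and each follower travels a further distance $O(d^{-2/3})$. The leader converges to a top eigenvector of $\Sigma$, and the limit of the run is a local maximum of $\lambda$.*

*Proof.* Consider the window $\tau\le\tau_0+d^{-3/5}$. While $g_k\ge\Gamma/2$, follower $k$ has $\|w_k'\|=O(1)$, so it moves $O(d^{-3/5})$. Since $\lambda$ never decreases, $g_k\ge\Gamma/2$ persists throughout the window. Also $\sum_{k\neq1}b_k^2\le2c_1+O(Kd^{-6/5})\le3c_1$. Hence $1-p_1\le6c_1/\Gamma$.

For small $c_1$, and while $b_1\le d^{-1/4}$, Eqn. (8) gives
$$\frac{d\log b_1}{dn_1}\le\sigma_0+a^2-Q_1+\frac{c_0}4.$$
By (9), $b_1\le Cb_*e^{-c_0(n_1-n_1(\tau_0))/4}$. In particular $b_1\le d^{-1/4}$ persists.

Since $d\tau\le b_1^2\,dn_1/p_1^2$, the elapsed $\tau$-time is $O(b_*^2)=O(d^{-2/3})$. The window is therefore never left, which proves the bound for the followers.

The ratio $r_1=p_1/b_1$ is the largest, so $\dot n_1\ge s_1^2\ge1/K$ and $n_1\to\infty$. Thus $b_1\to0$, and $w_1$ converges to a top eigenvector, because its initial projection on that eigenspace is almost surely nonzero. Since $g_1=b_1^2/p_1\to0$, we get $\lambda\to\lambda_\infty=c_h\|\Sigma\|$.

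Near the limit, $q_1\le\|\Sigma\|-(a^2+c_0)m_1^2$. Hence
$$\lambda_\infty-D_1\ge\big(c_h(a^2+c_0)-(c_h-1)a^2\big)m_1^2-O(m_1^4)\ge(a^2+c_0/2)m_1^2.$$
For any $x>\lambda_\infty$, the sum in (5) is then at most $a^2/(a^2+c_0/2)+7c_1/\Gamma$, which is below $1$ for small $c_1$. So $\lambda\le\lambda_\infty$ near the limit. ∎

The next lemma shows that a very small lead is enough to reach the trap.

**Lemma 4 (Takeover).** *Let $K\le L\sqrt d$ and $H=L^J$, with $J\ge1$ fixed. Suppose that at time $\tau_0$ we have $n_1\le1$ and*
$$\max_kb_k\le\frac H{\sqrt d},\qquad b_1\ge\frac{H^{-1}}{\sqrt d},\qquad\min_{k\ne1}g_k\ge\frac{H^{-1}}{\sqrt d},\qquad g_1\le\frac{H^{-10}}{\sqrt d}.\tag{11}$$
*Then the hypotheses of Lemma 3 hold at a later time. Until then $b_1\le CH/\sqrt d$, and the followers travel $o(d^{-1/2})$.*

*Proof.* Consider the window $\tau\le\tau_0+H^{-9}/\sqrt d$. While $b_k\le2H/\sqrt d$ and $g_k\ge1/(2H\sqrt d)$, a follower has $r_k\le4H^2$ and speed $O(H^4)$. It therefore moves $O(H^{-5}/\sqrt d)$, so both bounds persist in the window.

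Let $b_*,r_*,p_*$ be the leader's values at $\tau_0$. Then $r_*\ge H^9$ and $p_*\ge d^{-1/2}$. Work within the window, for as long as
$$n_1\le n_1(\tau_0)+1,\qquad b_1\le Lb_*,\qquad p_1\ge p_*/2.$$
Here $r_1=p_1/b_1\ge H^8/2$ and $S_1\ge c$. By (6), $\|e_1\|\ge cr_1$, whereas the followers have $\|e_k\|=O(H^2)$. Let $R=\sum_{k\ne1}r_k^2$. Eqns. (2) and (3) give
$$\frac{dp_1}{dn_1}=\frac2{\Psi_1}\sum_{k\neq1}s_k^2\big(\|e_1\|^2-\|e_k\|^2\big)\ge\frac{c\,r_1^2R}{r_1^2+R}.$$
So $p_1$ is nondecreasing.

While $p_1\le\frac12$, Cauchy–Schwarz gives $R\ge(1-p_1)^2/\sum_{k\ne1}b_k^2\ge d^{1/3}$. Hence
$$\int_{\{p_1\le1/2\}}\frac{dn_1}{p_1}\le C\int_{p_*}^1\Big(\frac{L^2b_*^2}{p^2}+d^{-1/3}\Big)\frac{dp}p\le C\Big(\frac{L^2}{r_*^2}+Ld^{-1/3}\Big)=o(1).$$
Including the times when $p_1>\frac12$, we get $\int dn_1/p_1\le3$. By (8), $b_1\le Cb_*$. The elapsed $\tau$-time is at most
$$\int \frac{b_1^2}{p_1^2}\,dn_1\le \frac{Cb_*^2}{p_*}=Cg_1(\tau_0)=o\big(H^{-9}/\sqrt d\big).$$

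So only the constraint on $n_1$ can end this phase, and it does, since $\dot n_1\ge1/K$. By then $Q_1$, and hence $D_1$, has increased by a constant. Thus $\lambda\ge D_1\ge\lambda(\tau_0)+c$, while each follower still has $D_k\le\lambda(\tau_0)$. Since $\|b\|=o(1)$, Lemma 3 applies. ∎

## D The Race (Sec. 3.2)

Scaling all inputs by a common factor only changes the speed of (1), and leaves $K_0$ unchanged. Using a factor bounded above and below, we arrange that $a^2=2c_h^2\nu^2$. Then $K_0=\sqrt d/a$. Put $\omega=K_0/K$.

The symbol $\mathcal N$ denotes a quantity that is $O(L^{-j})$ for every fixed $j$, uniformly in $k$ and over the times considered.

### D.1 Initialization

**Lemma 5 (Gaussian coupling).** *Let $K\le L\sqrt d$. The initialization can be coupled with independent standard normals $\xi_k,\zeta_k$ so that w.h.p. the following hold.*

1. *For all $k$,*
$$b_k=\frac{a|\xi_k|}{\sqrt d}(1+\mathcal N),\qquad D_k=c_h\bar\sigma+\frac a{\sqrt d}(\zeta_k+\mathcal N),\qquad \xi_k^2+\zeta_k^2\le(1+o(1))L.$$
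2. *The largest $\zeta_k$ exceeds all others by at least $L^{-3/4}$, and its index has $|\xi_k|\ge L^{-1/2}$.*
3. *Suppose also $K\ge\sqrt d/L^2$. Call $k$ typical if $|\xi_k|,|\zeta_k|\le L^{1/8}$. The fraction of atypical indices is $\mathcal N$. The averages of $\xi^2,\xi^4,\xi^2\zeta,\xi^2\zeta^2,\xi^2|\zeta|^3$ are within $\mathcal N$ of their means. Finally,*
$$\max_k\zeta_k=(1+o(1))\sqrt L,\qquad X:=\max_k(|\xi_k|+\zeta_k)=(1+o(1))\sqrt{2L}.$$

*Proof.* Write $w_k(0)$ as a normalized standard Gaussian vector $(\xi_k,Z_{k1},\dots,Z_{k,d-1})$ in an eigenbasis of $\Sigma$ that starts with $u$. Let $\sigma_i$ be the corresponding eigenvalues. Then
$$Q_k-\bar\sigma=\frac{\nu\sqrt{2(d-1)}}{\sum_iZ_{ki}^2}\,Y_k,\qquad Y_k=\sum_i\frac{(\sigma_i-\bar\sigma)(Z_{ki}^2-1)}{\nu\sqrt{2(d-1)}}.$$

We use the following theorem (Rio, 2009; Bobkov, 2018). If $X_i$ are independent and centered with $\sum_i\mathbb EX_i^2=1$, their sum can be coupled with a standard normal $\zeta$ so that $\mathbb E(\sum_i X_i-\zeta)^2\le C\sum_i\mathbb EX_i^4$.

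Apply it to each $Y_k$ separately, independently of $\xi_k$. Then $\mathbb E(Y_k-\zeta_k)^2=O(1/d)$. So $\max_k|Y_k-\zeta_k|\le d^{-1/5}$, except with probability $O(Kd^{-3/5})$. Item 1 follows from (6), $\chi^2$ concentration and $\mathbb P[\xi^2+\zeta^2>x]=e^{-x/2}$.

Item 2 follows from Lemma 9 with $F=-\zeta$, and from the independence of $\xi$ and $\zeta$. An index is atypical with probability at most $4e^{-L^{1/4}/2}$. Item 3 then follows from Markov's and Chebyshev's inequalities and the usual asymptotics of Gaussian maxima. Here $X$ is the maximum of the $2K$ independent $N(0,2)$ variables $\zeta_k\pm\xi_k$. ∎

Under items 1 and 3, the identity $(|\xi|-\zeta)^2=2(\xi^2+\zeta^2)-(|\xi|+\zeta)^2$ gives
$$|\xi_k|+\zeta_k\ge(1-o(1))X\quad\Longrightarrow\quad|\xi_k|=\big(\tfrac12+o(1)\big)X.\tag{12}$$

### D.2 The critical range

In this subsection $C_1^{-1}\le\omega\sqrt L\le C_1$ for a fixed $C_1$, on which constants may depend. We work on the event of Lemma 5. Let $\Lambda=a^2K/d=1/(K\omega^2)\asymp\sqrt{L/d}$, and define
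$$\beta_k=\frac{b_k}\Lambda,\quad y_k=\frac{D_k-c_h\bar\sigma}\Lambda,\quad\ell=\frac{\lambda-c_h\bar\sigma}\Lambda,\quad\theta=\frac{a^2\tau}\Lambda,\quad\chi=1+2\theta.$$
Then $r_k=\beta_k/(\ell-y_k)$, $\beta_k(0)=\omega|\xi_k|(1+\mathcal N)$ and $y_k(0)=\omega\zeta_k+\mathcal N$. Primes now denote $d/d\theta$.

Let $T$ be the time at which $\chi=L^A$, for a large constant $A$. Put $J=A+2$. Let $\theta_*$ be the first time at which $\min_k(\ell-y_k)\le L^{-10J-1}$. Before $\theta_*$ the ratios $r_k$ are bounded, so $\min(\theta_*,T)$ is reached at a finite value of $t$.

**Lemma 6 (Evolution of the top eigenvalue).** *Suppose $\theta_*>0$. On $[0,\min(\theta_*,T)]$ we have $\beta_k\le C\chi$ and $\ell-y_k\le C\chi$, with $C$ independent of $A$. Moreover $n_k=\mathcal N$, each filter travels $\tilde O(d^{-1/2})$, and*
$$\beta_k'=r_k(1+\mathcal N),\qquad y_k'=r_k^2+\mathcal N,\qquad r_k'=\frac{r_k^2}{\beta_k}\big(1+r_k^2-\ell'+\mathcal N\big),\tag{13}$$
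$$\ell(0)=1+\omega^2+O(\omega^3),\qquad\ell'=2+\frac{3\omega^2}\chi\big(1+O(L^{-1/3})\big).\tag{14}$$

*Proof.* **Initial value.** The identity $\sum_k p_k=1$ reads
$$\frac1K\sum_k\frac{(\beta_k/\omega)^2}{\ell-y_k}=1.$$
Atypical indices contribute $\mathcal N$, since $\theta_*>0$. Also $\ell(0)>\max_k y_k\ge c$, so we may expand the typical terms in $\omega\zeta_k/\ell$. This gives $1=\ell^{-1}+\omega^2\ell^{-3}+O(\omega^3)$, and hence the value of $\ell(0)$.

**Equations.** Work for as long as $\ell\le3\chi$ and all $\beta_k\le L\chi$. Then every $r_k$ is $\tilde O(1)$ and $\tau=\tilde O(d^{-1/2})$. So $m_k$, $n_k$ and the distance traveled are $\tilde O(d^{-1/2})$. By (6) and our scaling,
$$\|\nabla b_k\|^2=a^2+\mathcal N,\qquad\|\nabla D_k\|^2=2a^2+\mathcal N,\qquad\langle\nabla b_k,\nabla D_k\rangle=\mathcal N.$$
Lemma 1 now gives (13), together with
$$\ell'=2+\frac{\sum_k r_k^4}{\sum_k r_k^2}+\mathcal N.\tag{15}$$
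Since $\beta_k'\le1+y_k'$ and $-C\le y_k<\ell$, we get $\beta_k\le C\chi$ and $\ell-y_k\le C\chi$.

**Typical RFs.** A typical RF starts with $r_k=O(L^{-3/8})$. This ratio decreases, by (13) and (15). By Cauchy–Schwarz, $\sum_k r_k^2\ge\|b\|^{-2}\ge cK\omega^4/\chi^2$. So atypical RFs contribute $\mathcal N$ to (15), and $\ell'=2+O(L^{-3/4})$.

For typical $k$, it follows that
$$\ell-y_k=\chi\big(1+O(L^{-3/8})\big),\qquad(\log r_k)'=-\frac{1+O(L^{-3/8})}\chi.$$
Since $\log\chi=O(\log L)$, integration gives
$$r_k=\omega|\xi_k|\,\chi^{-1/2}\big(1+O(L^{-1/3})\big).\tag{16}$$
Substituting into (15) and using $\mathbb E\xi^4=3$ proves (14). In particular $\ell<2\chi$, so the two provisional bounds never become tight. ∎

**Lemma 7 (Separatrix).** *Let $A$ be a large enough constant. Fix $\epsilon\in(0,1)$, and let $d$ be large.*

- *(a) If $\omega X\le1+(\frac32-\epsilon)\omega^2$, then $\theta_*>T$ and $\max_kr_k(T)\le r_0$.*
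- *(b) If $\omega X\ge1+(\frac32+\epsilon)\omega^2$, then $\theta_*\le T$.*

*Proof.* We use the barriers $\bar r_\pm=1+\omega^2(\chi^{-1}\pm\epsilon)$. Suppose $\theta_*>0$. At time $0$, the difference $r_k-\bar r_\pm$ has the sign of
$$\frac{\beta_k}{\bar r_\pm}+y_k-\ell=\beta_k+y_k-1-\omega^2\big(1+(1\pm\epsilon)\beta_k\big)+O(\omega^3).\tag{17}$$
Whenever $r_k=\bar r_\pm$, Eqns. (13) and (14) give
$$\beta_k\,(r_k-\bar r_\pm)'=\omega^2\Big(\pm2\epsilon+\frac{2\beta_k/\chi-1}\chi+o(1)\Big).\tag{18}$$

(a) By (10), $\ell(0)\ge1-\mathcal N$. Also $\max_k y_k(0)=(1+o(1))\omega X/\sqrt2\le\frac34$. So $\theta_*>0$.

An RF with $\beta_k+y_k\le1-L^{-1/4}$ at time $0$ has $r_k\le1-cL^{-1/4}$. Its ratio decreases by (13), so it stays below $\bar r_-$.

Every other RF has $\beta_k(0)=\frac12+o(1)$, by (12). It starts below $\bar r_-$, by (17). Until a first contact with $\bar r_-$ we have $\beta_k'\le1+o(1)$, so $2\beta_k/\chi\le1+o(1)$. Then (18) is negative, which rules out the contact.

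Hence all $r_k<\bar r_-$. All gaps $\ell-y_k$ therefore increase, and $\theta_*>T$. For $\chi\ge2/\epsilon$ we have $r_k\le1-\epsilon\omega^2/2$, and (13) gives
$$r_k'\le-c\,r_k(1-r_k)/\chi.$$
At $\chi=2/\epsilon$, the quantity $\log\frac{r_k}{1-r_k}$ is at most $2\log L$. By time $T$ it has fallen by at least $\frac c2A\log L-O(1)$. This proves (a) for large $A$.

(b) Suppose $\theta_*>T$, and let $k$ attain $X$. By (12), $\beta_k(0)=\omega X/2+o(1)\ge\frac12-o(1)$. The right side of (17), with the plus sign, equals
$$(\omega X-1)\big(1-O(\omega^2)\big)-\omega^2\big(\tfrac32+\tfrac\epsilon2+o(1)\big)>0.$$
So $r_k$ starts above $\bar r_+$. Until a first contact we have $\beta_k'\ge1-o(1)$, so (18) is positive. Hence $r_k>\bar r_+$ on $[0,T]$.

For $\chi\ge8/\epsilon$, Eqn. (14) gives $\ell'-2\le(r_k-1)/2$. Therefore $r_k'\ge c\,r_k^2(r_k-1)/\chi$. Integrating,
$$\frac c2A\log L-O(1)\le\int_{1+\epsilon\omega^2}^\infty\frac{dr}{r^2(r-1)}\le2\log L.$$
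This is false for large $A$. In both parts, the choice of $A$ does not depend on $\epsilon$. ∎

**Lemma 8 (A unique leader).** *W.h.p., if $\theta_*\le T$, the hypotheses of Lemma 4 hold at $\theta_*$ after relabeling the RFs.*

*Proof.* Let RF 1 have the smallest gap at $\theta_*$. If $\theta_*=0$, the claim follows from items 1 and 2 of Lemma 5. So suppose $\theta_*>0$. The upper bounds on $n_1$, $b_k$ and $g_1$ follow from Lemma 6 and the definition of $\theta_*$. It remains to prove the two lower bounds in (11).

**The leader's signal.** Suppose $\beta_1(\theta_*)<L^{-2}$. Then $\beta_1<L^{-2}$ at all earlier times. Whenever $\ell-y_1\ge L^{-2}$, we have $r_1<1$, so this gap is increasing. The gap must therefore start below $L^{-2}$. By item 2 of Lemma 5, RF 1 then has the largest $\zeta_k$, and so $\beta_1(0)\ge c/L$. This is a contradiction. Thus $b_1\ge\Lambda L^{-2}$.

**The followers' gaps.** Put $\delta=L^{-5/4}$ and $\bar\ell=\chi+\omega^2(1+\frac32\log\chi)$. By (14), $|\ell-\bar\ell|\le\delta$. Consider the deterministic system
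$$\hat\beta'=\frac{\hat\beta}{\bar\ell-\hat y},\qquad\hat y'=\frac{\hat\beta^2}{(\bar\ell-\hat y)^2},\qquad(\hat\beta,\hat y)(0)=(\omega|\xi|,\ \omega\zeta-3\delta).$$
Let $F(\xi,\zeta)\in[0,\infty]$ be its lifetime in the region $\hat y<\bar\ell$. If two solutions have the same $\hat\beta(0)$, the one with larger $\hat y$ has larger $(\log\hat\beta)'$ and $\hat y'$, so their order persists. Hence $F$ is nonincreasing in $\zeta$.

Compare RF $k$ with the solution for $(\xi_k,\zeta_k)$. While $\hat y\le y_k-2\delta$, we have $\bar\ell-\hat y\ge\ell-y_k+\delta$. Then (13) gives $\hat\beta\le\beta_k(1+\mathcal N)$ and $\hat y'\le y_k'+\mathcal N$. So $\hat y\le y_k-3\delta+\mathcal N$ up to time $\theta_*$. It follows that $F(\xi_k,\zeta_k)>\theta_*$ for every $k$.

Now use the solution for $(\xi_k,\zeta_k+\Delta)$, where $\Delta=6\delta/\omega=O(L^{-3/4})$. The reversed comparison gives $\hat y\ge y_k+3\delta-\mathcal N$ for as long as this solution exists, up to time $\theta_*$. If $\ell-y_k\le\delta$ at $\theta_*$, the solution cannot survive to that time. Thus
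$$F(\xi_k,\zeta_k+\Delta)\le\theta_*<\min_jF(\xi_j,\zeta_j).$$
By Lemma 9, w.h.p. at most one index has this property, and the leader has it. So $g_k\ge\Lambda\delta$ for all $k\ne1$. ∎

### D.3 Proof of Theorem 2

Choose $C_1\ge5$ large enough that Theorem 1 applies whenever $\omega\sqrt L<1/C_1$.

**Many RFs: $\omega\sqrt L<1/C_1$.** The run is modulated w.h.p., and the right side of (4) tends to $1$.

**Few RFs: $\omega\sqrt L>C_1$.** The right side of (4) tends to $0$. Let RF 1 have the largest $\zeta_k$. At time $0$,
$$1-p_1\le\sum_{k\ne1}\frac{b_k^2}{D_1-D_k}\le\frac{2a}{\sqrt d}\sum_{k\ne1}\frac{\xi_k^2}{\zeta_1-\zeta_k}.$$
If $K\le\sqrt d/L^2$, this is $O(L^{-1/4})$ by items 1 and 2 of Lemma 5. Otherwise, splitting into typical and atypical indices bounds it by $(2+o(1))/(\omega\sqrt L)\le\frac12$. In both cases $g_1=b_1^2/p_1=O(L/d)$. So (11) holds at time $0$, and the run is frozen by Lemmas 4 and 3.

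**The critical range.** In case (a) of Lemma 7, the run is modulated by Lemma 2. In case (b), outside an event of probability $o(1)$, it is frozen by Lemmas 6, 8, 4 and 3.

Let $\Phi$ be the standard normal distribution function. For fixed $\kappa$ and $x=\omega^{-1}+\kappa\omega$, we have $\mathbb P[X\le x]=\Phi(x/\sqrt2)^{2K}$, and
$$2K\big(1-\Phi(x/\sqrt2)\big)=(1+o(1))\frac{2K\omega}{\sqrt\pi}\exp\Big(-\frac1{4\omega^2}-\frac\kappa2\Big).$$
Take $\kappa=\frac32\pm\epsilon$ and recall that $K\omega=K_0$. Both probabilities are within $O(\epsilon)+o(1)$ of the expression in (4). Letting $\epsilon\to0$ completes the proof. ∎

### D.4 Proof of Corollary 1

1. Smoothness of $\Psi$ gives $|D(w)-D(u)|\le C(1-m^2)$. Let $x=D(u)+Ka^2$, which is the value of $\lambda$ when all $w_k=\pm u$. If $Ka^2>C$, then $x-D(w)>Ka^2m^2$ for $w\ne\pm u$. By (5), $\lambda<x$ at every other point.

2. The run is frozen w.h.p. Given $z$, the pre-activations are independent Gaussians with means $zb_k$ and variances at least $c_0$. The total variation distance between the two conditional laws is $O(\|b\|)=\tilde O(\sqrt{K/d})=\tilde O(d^{-1/4})$.

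3. Here $\max_k y_k(0)\le(1+o(1))/(1+\epsilon)$, while $\ell(0)\ge1-\mathcal N$ by (10). So $\theta_*>0$. By (16), $r_k=\beta_k(1+o(1))$ at time $0$ for typical $k$. Atypical indices contribute negligibly to $\|r\|$ and $\|\beta\|$. ∎

## E Non-identical Fields and BatchNorm (Sec. 4)

*Proof of Theorem 3.* For $k\ge2$, $\mathbb V[f_k]=\Psi(\sigma,b_k^2)+b_k^2$. The one-layer flow is therefore
$$\dot m_k=a^2(1+\Psi_2)\,m_k(1-m_k^2).$$
Since $1+\Psi_2\ge2-\sqrt2$, we get $m_k\to1$.

For the two-layer flow, w.h.p. at time $0$ all $b_k=O(\sqrt{L/d})$, $D_1=c_h\bar\sigma+o(1)$, and $D_k=c_h\sigma+o(1)$ for $k\ge2$. So $g_k\ge c_0/2$ for $k\ge2$. By Chebyshev's inequality, $\|b\|^2\le a^2K/d+o(1)$ w.h.p. If $c$ is small, Lemma 3 applies with $\Gamma=c_0/2$. ∎

*Proof of Theorem 4.* We have $\rho_k=b_k^2/(b_k^2+D_k)$, which is almost surely positive at time $0$. The correlation matrix is $\mathrm{diag}(1-\rho_k)+\sqrt\rho\sqrt\rho^{\,\top}$. Its top eigenvalue is $1+\mu$, where
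$$\sum_k\frac{\rho_k}{\mu+\rho_k}=1.$$
Since $K\ge2$, we have $\mu>0$. Implicit differentiation gives
$$2\kappa_k=\frac{\partial\mu}{\partial\rho_k}=\frac{\mu(\mu+\rho_k)^{-2}}{\sum_j\rho_j(\mu+\rho_j)^{-2}}\ge\Big(\frac\mu{1+\mu}\Big)^2,$$
because the denominator is at most $1/\mu$. Both $\mu$ and the $\rho_k$ are nondecreasing along the flow. This proves the first claim.

In a Gaussian RF, homogeneity of $\Psi$ gives $1/\rho-1=\Psi(q/b^2,1)$. Since $\Psi_1\ge1$, the gradient $\nabla\rho$ is a positive multiple of $\nabla\log(m^2/q)$. The $u$-component of the latter is $2(1-m^2)Q/(mq)>0$. By compactness, $\dot m$ is bounded below by a positive number on $\{m(0)\le m\le1-\epsilon\}$, for every $\epsilon>0$. Hence $m\to1$. ∎

## F Other Lemmas

**Lemma 9 (No near ties).** *Let $\xi_k,\zeta_k$, for $k\le K\le d$, be independent standard normals. Let $F$ be a deterministic, measurable, extended-real function that is nonincreasing in its second argument. Let $0<\Delta=o(L^{-1/2})$. Then w.h.p. at most one index $j$ satisfies*
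$$F(\xi_j,\zeta_j+\Delta)<\min_kF(\xi_k,\zeta_k).$$

*Proof.* Let $U_j=\min_{k\ne j}F(\xi_k,\zeta_k)$, and define
$$E_j=\{F(\xi_j,\zeta_j)<U_j\}\ \subseteq\ E_j^+=\{F(\xi_j,\zeta_j+\Delta)<U_j\}.$$
The events $E_j$ are disjoint. So if two indices satisfy the condition, $E_j^+\setminus E_j$ occurs for one of them.

On $(-\infty,3\sqrt L]$, the density ratio of $N(\Delta,1)$ to $N(0,1)$ is at most $e^{3\Delta\sqrt L}$. Conditioning on all variables except $\zeta_j$ gives
$$\mathbb P[E_j^+]\le e^{3\Delta\sqrt L}\,\mathbb P[E_j]+O(d^{-2}).$$
Therefore $\sum_j\mathbb P[E_j^+\setminus E_j]\le e^{3\Delta\sqrt L}-1+O(1/d)=o(1)$. ∎
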